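# Exact inference in credal probabilistic circuits by tracing bounds backwards

Claude

*Autonomous unpublished manuscript*

**Keywords:** Credal probabilistic circuits; Sum-product networks; Imprecise probabilities; Exact inference; Interval arithmetic

**Abstract.** Montalván Hernández, Centen, Krak, Quaeghebeur and de Campos showed that one bottom-up pass through a credal probabilistic circuit gives exact lower and upper expectations in three situations: non-negative factorizing functions on any graph, general factorizing functions on trees, and focused functions on queried structures. We prove all three with a single short argument. Tracing a computed bound from the root back to the leaves yields weights that attain it, provided that no shared node is asked for both of its bounds. Such a conflict requires a cycle passing through a product node above a negative leaf, and each of the three hypotheses excludes this. We also give a direct reduction from independent set for the accompanying NP-hardness theorem.

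## 1. Introduction

A sum-product network (SPN) is a probabilistic circuit that builds a joint distribution from univariate ones by taking mixtures and independent products [10]. The credal sum-product networks (CSPNs) of Mauá et al. [6,5] let the weights of each mixture vary in a set. Inference then means minimizing or maximizing an expectation over all weights. Optimizing node by node is fast, but it can be inexact, because two parents of a shared node may need different weights below it.

Mauá et al. [6,5] show that this procedure is exact for likelihoods on any graph, and they handle conditional expectations of one variable on trees. Wijk et al. [11, Proposition 2] give a brief version of the induction for likelihoods. Mattei et al. [4] obtain analogous algorithms for credal sentential decision diagrams, with a test of whether a given inference on a multiply connected circuit is exact. Building on the thesis of Centen [2], Montalván Hernández et al. [8, Theorems 1–3] establish exactness in the three cases of Table 1. Their proof uses four lemmas and a corollary on the different kinds of nodes, and separates sum nodes with disjoint children from those with overlapping children. Case (c) is then derived from cases (a) and (b) by a further recursion. We know of no other proof covering all three cases, although we know [2] only through its description in [8].

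**Table 1.** The three exact cases of [8]. A *signed* node is a product node above a leaf with negative value, and an *inner* cycle is one that does not end in a leaf.

| Case | Function | Graph | Why the backward trace succeeds |
|---|---|---|---|
| (a) | Non-negative | Arbitrary | There are no signed nodes |
| (b) | General | Tree-like | There are no inner cycles |
| (c) | $X_q$-focused | $X_q$-queried | No cycle passes through a signed node |

In this paper we replace that analysis by one construction of optimal weights. We do not need to prove exactness for subnetworks, exchange a minimum with a sum, or combine optimizers of different subnetworks. The three cases differ only in the check recorded in the last column of Table 1.

Several ingredients come from earlier work. Lemma 1 is the inclusion property of interval arithmetic, and exactness on trees parallels the classical result on expressions that use each variable once [9]. Conflicting demands on a shared node are identified as the source of error after Example 1 of [8], and their absence for non-negative functions is used in Lemma 6 there. Certifying exactness through the agreement of local optimizers is also the idea of the test in [4]. Our contribution is the argument in Lemma 2, which obtains this agreement from the graph in all three cases at once.

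Sections 2 and 3 describe the model and the algorithm. Section 4 contains the two lemmas on which the proof rests. Section 5 deduces the exactness theorem and then treats hardness and conditioning. Section 6 notes some further cycles that the argument tolerates, and Section 7 concludes.

## 2. Preliminaries

We work in the setting of [8].

### 2.1. The structure of SPNs

Let $(\mathcal N,\mathcal E)$ be a finite acyclic directed graph with a single root $R$. We write $\operatorname{ch}N$ for the children of a node $N$. Nodes without children are *leaves*, and all others are *internal*.

**Definition 1** *(Cycle).* A *cycle* consists of two distinct directed paths from a node $T$, its *top*, to a node $B$, its *bottom*, that share no other node. The cycle is *inner* if $B$ is internal. It *passes through* each of its nodes other than $B$.

The two paths leave $T$ through different children and enter $B$ from different parents.

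Each leaf $D$ carries a fixed distribution, discrete or continuous, for one variable from a finite collection $\boldsymbol X$. The *scope* $\boldsymbol X_N$ is the non-empty set of variables of the leaves at or below $N$, and $\boldsymbol X_R=\boldsymbol X$. Each internal node is a *sum node* or a *product node*. The children of a sum node have equal scopes (*smoothness*), and those of a product node have pairwise disjoint scopes (*decomposability*).

**Definition 2** *(Tree-like and queried structures).* The graph is *tree-like* if every internal node has at most one parent; leaves may be shared. For $X_q\in\boldsymbol X$, it is *$X_q$-queried* if no edge of a cycle lies on a directed path from $R$ to a leaf for $X_q$.

### 2.2. Factorizing functions

**Definition 3** *(Factorizing functions).* A *general factorizing function* has the form $f(\boldsymbol x)=\prod_{X\in\boldsymbol X}f_X(\boldsymbol x|_X)$ with real-valued factors. It is *non-negative* if all its factors are non-negative. It is *$X_q$-focused* if all its factors except possibly $f_{X_q}$ are non-negative.

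The *value* of a leaf $D$ for the variable $X$ is $D(f):=\mathbb E_D(f_X)$. As in [8], these numbers are assumed finite and efficiently computable, and we treat them as input.

### 2.3. Credal sum-product networks

A CSPN gives each sum node $S$ a non-empty closed convex set $\mathcal W_S$ of probability vectors indexed by $\operatorname{ch}S$. Put $\mathcal W:=\prod_S\mathcal W_S$. Each $\boldsymbol w\in\mathcal W$ defines a distribution at every node, by mixing at sum nodes and taking product measures at product nodes. We write $\mathbb E_{\boldsymbol w}$ for expectation under the distribution at the root.

For a fixed factorizing function $f$, define values at leaves, sum nodes and product nodes by

$$
D_{\boldsymbol w}=D(f),\qquad 
S_{\boldsymbol w}=\sum_{C\in\operatorname{ch}S}w_{S\to C}\,C_{\boldsymbol w},\qquad 
P_{\boldsymbol w}=\prod_{C\in\operatorname{ch}P}C_{\boldsymbol w}. \tag{1}
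$$

By linearity at sum nodes and independence at product nodes, $N_{\boldsymbol w}$ is the expectation of $\prod_{X\in\boldsymbol X_N}f_X$ under the distribution at $N$. In particular $\mathbb E_{\boldsymbol w}(f)=R_{\boldsymbol w}$, so the *lower* and *upper expectations* of $f$ are

$$
\underline{\mathbb E}(f)=\inf_{\boldsymbol w\in\mathcal W}R_{\boldsymbol w},\qquad 
\overline{\mathbb E}(f)=\sup_{\boldsymbol w\in\mathcal W}R_{\boldsymbol w}.
$$

## 3. Algorithm for inference in CSPNs

The algorithm of [2,8] visits children before parents and computes two *bounds* $\underline N$ and $\overline N$ at each node. At a leaf, $\underline D=\overline D=D(f)$. At a sum node,

$$
\underline S=\min_{\boldsymbol w_S\in\mathcal W_S}\sum_{C\in\operatorname{ch}S}w_{S\to C}\,\underline C,\qquad 
\overline S=\max_{\boldsymbol w_S\in\mathcal W_S}\sum_{C\in\operatorname{ch}S}w_{S\to C}\,\overline C. \tag{2}
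$$

Both optima are attained because $\mathcal W_S$ is compact. At a product node, $[\underline P,\overline P]$ is obtained by multiplying the children's intervals $[\underline C,\overline C]$ one at a time, using

$$
[a,b]\cdot[c,d]:=\big[\min\{ac,ad,bc,bd\},\ \max\{ac,ad,bc,bd\}\big]. \tag{3}
$$

## 4. Intermediate results

Fix a CSPN and a factorizing function $f$. We show that the computed bounds are always valid, and then give a condition under which they are attained.

**Lemma 1** *(Enclosure).* *For every $\boldsymbol w\in\mathcal W$ and every node $N$, we have $\underline N\le N_{\boldsymbol w}\le\overline N$.*

**Proof.** We use induction from the leaves, where equality holds. At a sum node the claim follows from (2), as the weights are non-negative. At a product node it follows from (3): since $st$ is affine in each argument, its extrema on $[a,b]\times[c,d]$ occur at corners. □

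Call a node *signed* if it is a product node with a descendant leaf of negative value.

**Lemma 2** *(Attainment).* *If no inner cycle passes through a signed node, then each of $\underline R$ and $\overline R$ equals $R_{\boldsymbol w}$ for some $\boldsymbol w\in\mathcal W$.*

**Proof.** By (2) and (3), each bound of an internal node is a weighted sum or a product of one bound of each child. We fix such an expression for each bound and say that it *uses* those bounds of the children. At a node that is not signed, we let the lower bound use only lower bounds and the upper bound only upper bounds. For a sum node this is (2). For a product node it is possible because all leaf values below it, and hence all bounds below it, are non-negative.

We now select a *side*, lower or upper, for every internal node, visiting parents before children. The root gets the side that we wish to attain. Every other internal node $B$ gets the side used by the selected bounds of its parents.

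We must check that any two parents of $B$ agree. Extend their edges into $B$ backwards to two paths from $R$, and let $T$ be the last node before $B$ that these paths share. The portions from $T$ to $B$ form an inner cycle. The nodes it passes through have already been visited, and none is signed. The side of $T$ is therefore handed down both paths unchanged, and both parents ask for that side of $B$.

Let $v(N)$ be the selected bound of an internal node $N$, and put $v(D)=D(f)$ at each leaf, where the two bounds coincide. For each sum node $S$, let $\boldsymbol w_S$ attain $v(S)$ in (2). Then $\boldsymbol w\in\mathcal W$, and the numbers $v(N)$ satisfy recursion (1) for this $\boldsymbol w$. Hence $R_{\boldsymbol w}=v(R)$. □

The following variant of [8, Example 1] shows what can go wrong without the hypothesis.

**Example 1.** Let $S$ be a sum node with unrestricted weights over two leaves for $X_1$, of values $0$ and $1$. Let $P_+$ and $P_-$ multiply this same node $S$ by leaves for $X_2$ of values $+1$ and $-1$, respectively. Let $R$ mix $P_+$ and $P_-$ with fixed equal weights. Then $R_{\boldsymbol w}=0$ for all $\boldsymbol w$, whereas $\underline R=-1/2$. The cycle from $R$ to $S$ passes through the signed node $P_-$, and the trace fails there: $\underline{P_+}$ uses $\underline S$, but $\underline{P_-}$ uses $\overline S$.

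## 5. Main results

### 5.1. Unconditional expectations

The next statement comprises Theorems 1, 2 and 3 of [8].

**Theorem 1** *(Exactness).* *Consider a CSPN and a factorizing function $f$. Suppose that one of the following holds:*

*(a) $f$ is non-negative;*

*(b) the graph is tree-like;*

*(c) $f$ is $X_q$-focused and the graph is $X_q$-queried.*

*Then*

$$
\underline{\mathbb E}(f)=\underline R\qquad\text{and}\qquad\overline{\mathbb E}(f)=\overline R.
$$

*These values are computed in time $O(|\mathcal N|\tau+|\mathcal E|)$, where $\tau$ bounds the cost of one optimization in (2).*

**Proof.** By Lemmas 1 and 2, the equalities hold if no inner cycle passes through a signed node. In case (a) there are no signed nodes. In case (b) there are no inner cycles, since the bottom of a cycle has two parents.

In case (c), suppose that a cycle passes through a signed node $P$. Then $P$ is not the top, for otherwise the scopes of two of its children would both contain the scope of the bottom, against decomposability. So some edge of the cycle enters $P$. This edge lies on a path from $R$ through $P$ to a leaf of negative value. That leaf must be a leaf for $X_q$, which contradicts Definition 2.

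Finally, the algorithm solves two optimizations per sum node and applies (3) at most once per edge leaving a product node. □

The running time is written $O(|\mathcal N|\tau)$ in [8], where a product node is charged no more than a sum node; this convention absorbs the term $|\mathcal E|$. When the sets $\mathcal W_S$ are given by linear constraints, the optimizations are linear programs and $\tau$ is polynomial.

**Remark.** The proof also avoids two steps of [8] that do not hold as written. The proof of Lemma 6 there has the optimal weight vector put all its mass on one child, but $\mathcal W_S$ need not contain such a vector. The proof of Theorem 3 there takes the subgraph at a product node's child with $X_q$ in its scope to be tree-like, but it may contain cycles further down that do not involve $X_q$. By Theorem 1, the three theorems themselves are unaffected.

### 5.2. Hardness for non-tree graphs

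Theorem 4 of [8] states that focused queries are NP-hard on unrestricted graphs. It is supported there by a sketch that transfers a hardness theorem for credal networks. We instead encode a known polynomial formulation of the independence number (see, e.g., Abello et al. [1]). The only result we assume is that deciding whether a graph has an independent set of size at least $k$ is NP-complete; this is the clique problem of [3] in the complement graph.

**Theorem 2** *(Hardness).* *Given a CSPN, an $X_q$-focused function $f$ and a rational $t$, it is NP-hard to decide whether $\underline{\mathbb E}(f)\le t$, even when all variables are binary.*

**Proof.** Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices, $m$ edges and independence number $\alpha(G)$. Take variables $X_v\in\{0,1\}$ for $v\in V$ and $X_q\in\{-1,1\}$, and the focused function $f(\boldsymbol x)=x_q\prod_v x_v$. Write $[X=x]$ for the leaf with all its mass at $x$.

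For each $v$, let $S_v$ be a sum node with unrestricted weights over $[X_v=0]$ and $[X_v=1]$. Its value is a free parameter $p_v\in[0,1]$. For each $A\subseteq V$ that is a singleton or an edge, form a product node with the following children: $S_v$ for $v\in A$, the leaves $[X_v=1]$ for $v\notin A$, and the leaf $[X_q=(-1)^{|A|}]$. The root mixes these $n+m$ products with fixed equal weights. This CSPN is smooth, decomposable and constructible in polynomial time, and

$$
(n+m)R_{\boldsymbol w}=\sum_{\{u,v\}\in E}p_up_v-\sum_{v\in V}p_v .
$$

The right-hand side is affine in each $p_v$, so it is minimized at the indicator vector of some $U\subseteq V$. There it equals $e(U)-|U|$, where $e(U)$ counts the edges inside $U$. Removing an endpoint of each such edge leaves an independent set. Thus $|U|-e(U)\le\alpha(G)$, with equality when $U$ is a maximum independent set. It follows that $\underline{\mathbb E}(f)=-\alpha(G)/(n+m)$. Hence $\alpha(G)\ge k$ if and only if $\underline{\mathbb E}(f)\le-k/(n+m)$. □

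### 5.3. Conditional expectations

For completeness, we recover Theorem 5 of [8] by the usual root-finding argument for the generalized Bayes rule, as in [5,8]. We make explicit the assumption that the evidence has positive lower probability, without which the root below is not unique.

**Corollary 1** *(Conditioning).* *Let the graph be tree-like or $X_q$-queried. Let $\boldsymbol X_e=\boldsymbol x_e$ be evidence of positive lower probability, with $X_q\notin\boldsymbol X_e$. Let $f=f_q(X_q)f_e(\boldsymbol X_e)$ with $f_e\ge0$. Then*

$$
\min_{\boldsymbol w\in\mathcal W}\mathbb E_{\boldsymbol w}(f\mid\boldsymbol x_e)=f_e(\boldsymbol x_e)\,\mu^*,
$$

*where $\mu^*$ is the unique zero of $g(\mu):=\underline{\mathbb E}\big(\mathbb 1_{\boldsymbol x_e}(f_q-\mu)\big)$. If $\mathbb E_D(f_q)\in[a,b]$ for every leaf $D$ for $X_q$, then $O(1+\log(1+(b-a)/\varepsilon))$ runs of the algorithm determine $\mu^*$ to within $\varepsilon$.*

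**Proof.** Put $\pi_{\boldsymbol w}=\mathbb E_{\boldsymbol w}(\mathbb 1_{\boldsymbol x_e})>0$ and $r_{\boldsymbol w}=\mathbb E_{\boldsymbol w}(f_q\mid\boldsymbol x_e)$. Both are continuous on the compact set $\mathcal W$, and the displayed identity holds with $\mu^*:=\min_{\boldsymbol w}r_{\boldsymbol w}$. Since $g(\mu)=\min_{\boldsymbol w}\pi_{\boldsymbol w}(r_{\boldsymbol w}-\mu)$, the sign of $g(\mu)$ is that of $\mu^*-\mu$. The function $\mathbb 1_{\boldsymbol x_e}(f_q-\mu)$ is $X_q$-focused, so one run computes $g(\mu)$ by Theorem 1.

The functions $\mathbb 1_{\boldsymbol x_e}(f_q-a)$ and $\mathbb 1_{\boldsymbol x_e}(b-f_q)$ have non-negative leaf values, and therefore non-negative expectations by (1). So $\mu^*\in[a,b]$, and bisection on this interval gives the claim. □

## 6. The impact of cycles on inferences

Lemma 1 holds on every graph. It therefore already shows that the algorithm returns an outer approximation, which is Proposition 1 of [8], with no need to unroll cycles. Moreover, the trace only requires sides to be preserved along the *edges* of inner cycles. This gives a weaker sufficient condition for exactness.

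**Proposition 1.** *Suppose that whenever an edge $P\to C$ of an inner cycle leaves a product node, all other children $C'$ of $P$ satisfy $\underline{C'}\ge0$. Then $\underline{\mathbb E}(f)=\underline R$ and $\overline{\mathbb E}(f)=\overline R$.*

**Proof.** The bounds $\underline P$ and $\overline P$ are the extrema of the product on the box formed by the children's intervals, and they are attained at corners. For an edge $P\to C$ as in the statement, the product is non-decreasing in coordinate $C$ throughout this box. We may therefore move each such coordinate in turn to $\underline C$ in a minimizing corner, and to $\overline C$ in a maximizing corner. With these expressions for the bounds, every edge of an inner cycle hands its side down unchanged. The selection of sides and weights in the proof of Lemma 2 then applies, and Lemma 1 completes the proof. □

For example, suppose that $f$ is $X_q$-focused and that every internal node with several parents has $X_q$ in its scope. Then so does every node of an inner cycle. By decomposability, the children $C'$ in Proposition 1 do not, so their bounds are non-negative. The algorithm is thus exact on these networks, although none of them that has an inner cycle is $X_q$-queried.

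## 7. Conclusions

The three exactness theorems of [8] follow from one construction. The upward pass gives valid bounds, and a downward trace finds weights attaining them whenever inner cycles avoid signed nodes. The proof makes no use of the convexity of the local sets, so it applies equally to any non-empty compact sets of weight vectors. When cycles through signed nodes are unrestricted, three layers of internal nodes already suffice to encode independent set.
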